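# Capacity Planning in Stable Matching: A Near-Linear Formulation via Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobbio, Carvalho, Lodi, Rios and Torrico showed that allocating a budget of extra school seats, together with a student-optimal stable matching, can be formulated with binary capacity variables, continuous matching variables and exponentially many comb constraints. We replace all the comb constraints of a school by one majorization relation. Under the same assumption of strict preferences, this gives an exact formulation of size $O(|\mathcal E|\log(2+\bar q))$ with no additional integer variables, where $\mathcal E$ is the set of feasible pairs and $\bar q$ is the largest expanded capacity. We then consider *school-wise* formulations, which constrain each school separately, by a rule that depends only on its number of applicants, its capacity and the budget, and whose auxiliary variables are continuous. This class contains the comb formulation. Our linear relaxation gives the best bound in the class, and it can exceed the comb bound by an arbitrarily large factor. Finally, every valid formulation in the class needs at least $(d-q)\log_2(q+1)-2d$ inequalities for a school with $d$ applicants and $q$ seats. Hence, our size per school is optimal in the class, up to a constant factor, when $d\ge 2q$, $q\ge 31$ and the budget is at most $q$.

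## 1. Introduction

A school district that can pay for a few additional seats must decide where to put them. One seat may start a long chain of improvements, so capacities should be chosen together with the assignment. Bobbio et al. (2021) introduced this problem in response to a shortage of seats in Chile. It is NP-hard (Bobbio et al. 2022), and exact methods rely on mixed-integer programming.

Bobbio et al. (2021) give two linear models. The first has one *L-constraint* per student-school pair, but it requires binary matching variables. The second is the *generalized comb formulation*, whose validity is their Theorem 1. Here only the capacity variables are binary, because fixing them leaves exactly the convex hull of the stable matchings. However, this model has exponentially many constraints.

In this paper, we ask how small and how strong a formulation with this exactness property can be.

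### 1.1. Contributions

**A near-linear formulation.** We show that the stability conditions of a school reduce to one majorization relation between two vectors, one of which is sorted. Sorting networks then give a formulation of size $O(|\mathcal E|\log(2+\bar q))$ that is exact for every allocation of seats (Theorem 1). The proof does not use the comb description.

**The strongest school-wise relaxation.** In terms of assignments and numbers of extra seats, our relaxation describes the convex hull of the possible outcomes at each school. Thus, no school-wise formulation (Definition 2) gives a better bound (Theorem 2). On some instances our bound is within a factor $1-\varepsilon$ of the optimum, while the comb and L-constraints together certify at most an $\varepsilon$ fraction of it (Proposition 1).

**A matching lower bound.** The logarithmic factor is necessary for school-wise formulations (Theorem 3). This holds even if the budget is zero and the formulation only has to return the correct optimal value for the rank objective.

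### 1.2. Organization

Section 2 reviews the literature. Section 3 presents the model and the formulation, Section 4 studies its strength and size, and Section 5 concludes. The proofs are in the Appendix.

## 2. Related Work

**Mathematical programming formulations.** Vande Vate (1989) and Rothblum (1992) described the one-to-one stable matching polytope. Baïou and Balinski (2000) described the many-to-one polytope by comb inequalities. Splitting schools into unit seats and applying Rothblum's description is a routine alternative, of size $O(|\mathcal E|\bar q)$. For fixed capacities, small descriptions also follow from the rotation poset (see Faenza and Zhang 2020). That poset changes with the capacities, so these descriptions do not directly apply here. Our proof of exactness uses the threshold rounding of Teo and Sethuraman (1998), whose many-to-one geometry was developed by Sethuraman et al. (2006).

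**Capacity expansion.** The closest result is Theorem 1 of Bobbio et al. (2021). More recently, Wu et al. (2026) extended the L-constraints to markets with couples and adapted the cutoff models of Ágoston et al. (2022) to variable capacities. Their models keep the matching variables binary. We also use cutoffs, but ours are continuous. We know of no earlier near-linear formulation in which only the capacity decisions are integer.

**Extended formulations and scheduling.** Goemans (2015) described the permutahedron by relaxing the comparators of a sorting network, and proved that this is optimal by counting faces; see also Kaibel and Pashkovich (2011). We borrow both ideas. The flow argument in Lemma 2 is the classical one for preemptive scheduling with deadlines (Horn 1974). Our contributions are the reduction of stability to majorization and the construction that turns a small formulation into a market on which it fails.

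## 3. Model

### 3.1. Stable Matching Problem

Let $\mathcal S$ be a set of $n$ students and $\mathcal C$ a set of schools. Each student $s$ has a strict preference list $\succ_s$ that ends with the outside option $\emptyset$, and $|\succ_s|$ is the number of schools on it. The set $\mathcal E$ contains the pairs $(s,c)$ with $c$ on the list of $s$, including $(s,\emptyset)$. School $c$ has capacity $q_c\in\mathbb Z_+$ and strictly ranks its $d_c$ applicants.

A *matching* assigns each student an option on their list and respects the capacities. It is *stable* if, whenever a student prefers a school to their assignment, that school is full with students it ranks higher. Let $r_{s,c}$ be the position of school $c$ on the list of $s$, and let $r_{s,\emptyset}$ be a penalty for leaving $s$ unassigned.

### 3.2. Capacity Expansion

For $\mathbf t\in\mathbb Z_+^{\mathcal C}$, let $\Gamma_{\mathbf t}$ be the instance with capacities $\mathbf q+\mathbf t$.

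**Problem 1 (Bobbio et al. 2021).** Given a budget $B\in\mathbb Z_+$, minimize $\sum_{(s,c)\in\mu}r_{s,c}$ over all $\mathbf t\in\mathbb Z_+^{\mathcal C}$ with $\sum_c t_c\le B$ and all stable matchings $\mu$ of $\Gamma_{\mathbf t}$.

Seats beyond the number of applicants do not affect the set of stable matchings. Hence, we assume $q_c\le d_c$, impose no constraints for schools without applicants, and restrict $t_c$ to be at most $B_c:=\min\{B,d_c-q_c\}$. Let $Q_c=q_c+B_c$ and $\bar q=\max_cQ_c$.

The variable $x_{s,c}$ represents assigning $s$ to $c$. The variable $y_c^k$ represents giving $c$ at least $k$ extra seats, so $t_c=\sum_k y_c^k$. All the formulations below share the constraints

$$
\mathbf x\ge 0,\qquad \sum_{c:(s,c)\in\mathcal E}x_{s,c}=1\quad\forall s\in\mathcal S,\qquad \sum_{c,k}y_c^k\le B. \tag{1}
$$

We write $b_{s,c}=\sum_{c'\succ_s c}x_{s,c'}$ and $u_{s,c}=b_{s,c}+x_{s,c}$. When a school is fixed, we drop its index, except in $B_c$, and number its applicants $1,\dots,d$ in decreasing priority.

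**Definition 1 (Configuration).** A *configuration* of a school is a triple $(\mathbf b,\mathbf x,t)$ with $\mathbf b,\mathbf x\in\{0,1\}^d$ and $t\in\{0,\dots,B_c\}$ such that $\mathbf b+\mathbf x\le\mathbf 1$, $\sum_jx_j\le q+t$, and

$$b_j+x_j=0\ \Longrightarrow\ \sum_{i<j}x_i=q+t.$$

Its *unary encoding* is the vector $\mathbf y$ with $y^k=1$ for $k\le t$ and $y^k=0$ otherwise. We denote the convex hull of the configurations of $c$ by $H_c$.

An assignment is a stable matching of $\Gamma_{\mathbf t}$ exactly when it induces a configuration at every school.

### 3.3. Majorization Formulation

#### 3.3.1. Background.

For a vector $\mathbf v$ and $\theta\in\mathbb R$, let $\Phi_\theta(\mathbf v)=\sum_i\min\{v_i,\theta\}$. For vectors of the same length, $\mathbf w$ *majorizes* $\mathbf v$, written $\mathbf v\trianglelefteq\mathbf w$, if

$$\sum_iv_i=\sum_iw_i\qquad\text{and}\qquad\Phi_\theta(\mathbf v)\ge\Phi_\theta(\mathbf w)\quad\forall\theta.$$

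If all entries lie in $[0,1]$, only $\theta\in[0,1]$ needs to be checked. Equivalently, the sums agree and, for each $k$, the $k$ largest entries of $\mathbf v$ sum to at most the $k$ largest entries of $\mathbf w$ (Marshall et al. 2011).

A *sorting network* is a fixed sequence of comparators that puts every input vector in nonincreasing order. Each comparator replaces two entries by their maximum and minimum. Networks on $k\ge2$ inputs with $O(k\log k)$ comparators exist and can be constructed in polynomial time (Ajtai et al. 1983). Following Goemans (2015), the *relaxed network* has a variable for each wire. For each comparator with inputs $\alpha,\beta$ and outputs $\gamma,\delta$, it imposes

$$\gamma+\delta=\alpha+\beta,\qquad\gamma\ge\alpha,\qquad\gamma\ge\beta. \tag{2}$$

#### 3.3.2. One Relation per School.

Fix a school and let $\mathbf a=(1,\dots,1,y^1,\dots,y^{B_c})\in\mathbb R^Q$, with $q$ leading ones. We introduce continuous variables $\mathbf z\in\mathbb R^d$ and $\mathbf h\in\mathbb R^Q$. Informally, $z_j$ says that a seat is still free when applicant $j$ is considered, and $h_r$ says that at least $r$ seats remain free at the end. The constraints are

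$$1\ge y^1\ge\dots\ge y^{B_c}\ge0, \tag{3a}$$

$$1\ge z_1\ge\dots\ge z_d\ge h_1\ge\dots\ge h_Q\ge0, \tag{3b}$$

$$0\le x_j\le z_j\le b_j+x_j\le1\qquad\forall j, \tag{3c}$$

$$(\mathbf z-\mathbf x,\ \mathbf a)\ \trianglelefteq\ (\mathbf z,\ \mathbf h). \tag{3d}$$

In a configuration, (3d) states that declined offers plus seats equal offers plus vacancies. Its right-hand side is sorted by (3b), so (3d) is a system of linear constraints.

**Example 1.** Let $q=2$ and $B=0$, and suppose that four applicants rank the school first, so $\mathbf b=\mathbf 0$. The L-constraints, $t+q-(B+q)u_j\le\sum_{i<j}x_i$, allow $\mathbf x=(1,\frac12,\frac14,\frac18)$. In contrast, (3c) gives $\mathbf z=\mathbf x$, and (3d) becomes $(0,0,0,0,1,1)\trianglelefteq(\mathbf x,\mathbf h)$. This forces $\mathbf x=(1,1,0,0)$. $\square$

#### 3.3.3. Compact Version.

Split the applicants into $p=\lceil d/(Q+1)\rceil$ consecutive blocks $J_1,\dots,J_p$, each of size at most $Q+1$. Let $\mathbf h^0=\mathbf a$ and $\mathbf h^p=\mathbf h$, and introduce variables $\mathbf h^1,\dots,\mathbf h^{p-1}\in\mathbb R^Q$. We replace (3d) by the following constraints for $i=1,\dots,p$:

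$$\text{a relaxed network with input }\big((\mathbf z-\mathbf x)_{J_i},\mathbf h^{i-1}\big)\text{ and output }\big(\mathbf z_{J_i},\mathbf h^{i}\big). \tag{4}$$

**Lemma 1.** *Every configuration, with its unary encoding, extends to a solution of (3a)–(3c) and (4). Moreover, (4) implies (3d).*

The *majorization formulation* minimizes $\sum_{(s,c)\in\mathcal E}r_{s,c}x_{s,c}$ subject to (1) and, for every school, (3a)–(3c) and (4). The vector $\mathbf y$ is binary and all other variables are continuous. Our main result is the following; Appendix A contains the proofs for this section.

**Theorem 1.** *The majorization formulation is a valid formulation of Problem 1. More precisely:*

*(i) For every binary $\mathbf y$ satisfying (3a) and the budget, the vectors $\mathbf x$ that extend to a feasible solution form exactly the convex hull of the stable matchings of $\Gamma_{\mathbf t}$.*

*(ii) School $c$ contributes $O(d_c\log(2+Q_c))$ variables, constraints and nonzero coefficients. The total is $O(|\mathcal E|\log(2+\bar q))$, and all entries of the constraint matrix lie in $\{0,\pm1\}$.*

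By (i), the formulation remains exact under any linear objective in $(\mathbf x,\mathbf y)$ and any additional constraints on $\mathbf y$, such as weighted budgets.

**Remark 1.** The networks of Ajtai et al. (1983) have very large constants. Those of Batcher (1968) have small constants and give size $O(|\mathcal E|\log^2(2+\bar q))$. One can also keep (3d) and separate it, by sorting its left-hand side and comparing partial sums. This takes $O(|\mathcal E|\log n)$ time over all schools and works for fractional $\mathbf y$. The proofs of Theorems 1(i) and 2 cover this variant too.

## 4. Properties of the Formulation

We compare our formulation with all others that treat schools separately. The proofs are in Appendix B.

**Definition 2 (School-wise formulation).** A *school-wise formulation* assigns to each triple $(d,q,B)$ with $q\le d$ a polyhedron $R(d,q,B)$ in variables $\mathbf b,\mathbf x\in\mathbb R^d$, $\mathbf y\in\mathbb R^B$ and any number of auxiliary variables. Every configuration, with its unary encoding, must extend to a point of $R(d,q,B)$. On an instance, the formulation minimizes $\sum r_{s,c}x_{s,c}$ subject to (1) and one copy of $R(d_c,q_c,B)$ for each school. Only $\mathbf y$ is binary. The *relaxation* drops this integrality requirement.

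Our formulation is school-wise, with $y_c^k=0$ for $k>B_c$. So is the generalized comb formulation. Besides the capacity constraints and the ordering of $\mathbf y$, it imposes

$$\sum_{j\le\max I}x_j+\sum_{j\in I}b_j\ \ge\ q+\sum_{i=1}^k y^i \tag{5}$$

for all $0\le k\le B$ and all nonempty sets $I$ of $q+k$ applicants. It remains school-wise if we add the L-constraints or their aggregated McCormick version.

**Strength.** Although Lemma 1 only says that (3) is valid for $H_c$, nothing is lost in this description.

**Lemma 2.** *If (3a)–(3d) hold, then $(\mathbf b,\mathbf x,\sum_ky^k)\in H_c$.*

**Theorem 2.** *The projection of the relaxed majorization formulation onto $(\mathbf x,\mathbf t)$ is described by the assignment constraints in (1), the budget $\sum_ct_c\le B$, and the conditions $(\mathbf b_c,\mathbf x_c,t_c)\in H_c$ for all $c$. On every instance, its optimal value is at least that of the relaxation of any school-wise formulation.*

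The improvement over the comb bound can be arbitrarily large. Let $\mathrm{OPT}$ be the optimal value of Problem 1.

**Proposition 1.** *For every $\varepsilon>0$, there is an instance with penalties $|\mathcal C|+1$ on which the relaxed majorization formulation has value at least $(1-\varepsilon)\mathrm{OPT}$, while the relaxed generalized comb formulation, with all L-constraints added, has value at most $\varepsilon\,\mathrm{OPT}$.*

**Size.** The next theorem assumes only that a formulation returns the right optimal value. It places no restriction on the coefficients or on the number of equations.

**Theorem 3.** *Fix $B\ge0$. Suppose that a school-wise formulation has optimal value $\mathrm{OPT}$ on every instance with budget $B$ and penalties $r_{s,\emptyset}=|\succ_s|+1$. Then, for all $d>q\ge1$, every description of $R(d,q,B)$ has at least*

$$(d-q)\log_2(q+1)-2d$$

*inequalities.*

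If $d\ge2q$ and $q\ge31$, this bound is at least $\frac1{10}d\log_2(q+1)$. If also $B\le q$, it matches Theorem 1(ii) up to a constant factor. The theorem does not cover formulations with additional integer variables, or those built by preprocessing the whole preference profile.

## 5. Conclusions

We showed that the exponentially many constraints of the generalized comb formulation can be replaced by a system of near-linear size, without losing exactness and without adding integer variables. Among school-wise formulations, the new system has the best relaxation bound and, in the range stated above, optimal size up to a constant factor.

Two questions remain. First, we do not know whether a formulation that is not school-wise can satisfy Theorem 1(i) with size $O(|\mathcal E|)$. Second, our results concern size and strength, and we have not tested how they affect solving times on real admissions data.

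## References

Ágoston KC, Biró P, Kováts E, Jankó Z (2022) College admissions with ties and common quotas: Integer programming approach. *Eur. J. Oper. Res.* 299.

Ajtai M, Komlós J, Szemerédi E (1983) Sorting in $c\log n$ parallel steps. *Combinatorica* 3.

Baïou M, Balinski M (2000) The stable admissions polytope. *Math. Programming* 87.

Batcher KE (1968) Sorting networks and their applications. *AFIPS Spring Joint Computer Conf.*

Bobbio F, Carvalho M, Lodi A, Rios I, Torrico A (2021) Capacity planning in stable matching. arXiv:2110.00734. Journal version: *Oper. Res.*, doi:10.1287/opre.2023.0386.

Bobbio F, Carvalho M, Lodi A, Torrico A (2022) Capacity variation in the many-to-one stable matching. arXiv:2205.01302.

Faenza Y, Zhang X (2020) Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Math. Programming* 153.

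Horn WA (1974) Some simple scheduling algorithms. *Naval Res. Logist. Quart.* 21.

Kaibel V, Pashkovich K (2011) Constructing extended formulations from reflection relations. *IPCO*. arXiv:1011.3597.

Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer).

Rothblum UG (1992) Characterization of stable matchings as extreme points of a polytope. *Math. Programming* 54.

Sethuraman J, Teo CP, Qian L (2006) Many-to-one stable matching: Geometry and fairness. *Math. Oper. Res.* 31.

Teo CP, Sethuraman J (1998) The geometry of fractional stable matchings and its applications. *Math. Oper. Res.* 23.

Vande Vate JH (1989) Linear programming brings marital bliss. *Oper. Res. Lett.* 8.

Wu Z, Xu G, Biró P (2026) Capacity modification for matching with couples: An integer programming and computational study. arXiv:2610.32793.

## Appendix A. Appendix to Section 3

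### A.1. Proof of Lemma 1

Take a configuration and let $\rho_j=q+t-\sum_{i\le j}x_i$, the number of seats left after applicant $j$. Set $z_j=1$ if $\rho_{j-1}\ge1$, and $z_j=0$ otherwise. Let $\mathbf h^i$ consist of $\rho_{\max J_i}$ ones followed by zeros.

Constraints (3a) and (3b) are immediate. We have $x_j\le z_j$ because $\rho_j\ge0$. We have $z_j\le b_j+x_j$ because $b_j+x_j=0$ implies $\rho_{j-1}=0$. Thus (3c) holds.

In each block, the input and output in (4) are 0/1 vectors with the same number of ones, and the output is nonincreasing. The output is therefore the sorted input, and the values computed by the actual comparators satisfy (2).

For the second claim, (2) implies $(\alpha,\beta)\trianglelefteq(\gamma,\delta)$. Hence a relaxed network preserves the sum of the entries and does not increase $\Phi_\theta$, so

$$\Phi_\theta\big((\mathbf z-\mathbf x)_{J_i}\big)+\Phi_\theta(\mathbf h^{i-1})\ \ge\ \Phi_\theta(\mathbf z_{J_i})+\Phi_\theta(\mathbf h^i).$$

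When we add these inequalities over $i$, the intermediate vectors cancel. The same happens for the sums of the entries. This gives (3d). $\square$

### A.2. Proof of Theorem 1

**Exactness.** Fix $\mathbf y$. By Lemma 1, every stable matching of $\Gamma_{\mathbf t}$ extends to a feasible solution, and hence so does every convex combination of them.

Conversely, take a feasible solution. It satisfies (3d) by Lemma 1. For each student $s$, the intervals $[b_{s,c},u_{s,c})$ partition $[0,1)$ as $c$ ranges over the list of $s$, including $\emptyset$. For $\theta\in[0,1)$, let $\mu_\theta$ assign each student to the option whose interval contains $\theta$. Then $\mathbf x$ is the average of the incidence vectors of the $\mu_\theta$. It suffices to show that each $\mu_\theta$ is a stable matching of $\Gamma_{\mathbf t}$.

For every option $c$ and $\theta\in[0,1]$, let

$$X_c=\sum_sx_{s,c},\qquad G_c(\theta)=\int_0^\theta|\mu_\tau(c)|\,d\tau.$$

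Fix a school $c$ and let $k=q+t$. Since $\mathbf y$ is binary, $\Phi_\theta(\mathbf a)=k\theta$. Equality of the sums in (3d) gives $X_c=k-\sum_rh_r$. We claim that

$$G_c(\theta)\ \le\ \Phi_\theta(\mathbf z)-\Phi_\theta(\mathbf z-\mathbf x)\ \le\ k\theta-\Phi_\theta(\mathbf h)\ \le\ \theta X_c. \tag{6}$$

The first inequality holds applicant by applicant. Indeed, by (3c), the interval $[z_j-x_j,z_j)$ is a left translate of $[b_j,u_j)$ within $[0,1]$, so it meets $[0,\theta)$ in at least the same length. The second inequality is (3d). The third follows from $\min\{h_r,\theta\}\ge\theta h_r$.

For the outside option, the interval $[1-x_{s,\emptyset},1)$ meets $[0,\theta)$ in length at most $\theta x_{s,\emptyset}$. Thus $G_\emptyset(\theta)\le\theta X_\emptyset$.

Summing over all options gives $\sum_cG_c(\theta)=n\theta=\theta\sum_cX_c$. Therefore, every inequality above is an equality, term by term and for every $\theta$. For each school, this has three consequences.

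1. Taking right derivatives in $G_c(\theta)=\theta X_c$ gives $|\mu_\theta(c)|=X_c\le k$ for all $\theta\in[0,1)$. Hence $\mu_\theta$ respects the capacity.
2. If $x_j>0$, then $z_j=u_j$. This follows from the first equality in (6) at $\theta=z_j$.
3. The vector $\mathbf h$ is binary. This follows from the last equality in (6) at $\theta=1/2$.

Now suppose that applicant $j$ prefers $c$ to their assignment in $\mu_\theta$. Then $1>\theta\ge u_j\ge z_j\ge h_r$ for all $r$. Thus $\mathbf h=\mathbf 0$, and $c$ has exactly $k$ students. Any applicant $i$ assigned to $c$ has $x_i>0$, so $z_i=u_i>\theta\ge z_j$, and (3b) gives $i<j$. Hence $\mu_\theta$ is stable. This proves (i), and validity follows because the objective is linear.

**Size.** A school has $\lceil d/(Q+1)\rceil$ networks, each on at most $2Q+1$ inputs. Since $Q\le d$, they have $O(d\log(2+Q))$ wires and comparators in total. Constraints (3a)–(3c) have size $O(d)$. We keep each $b_{s,c}$ as a variable, equal to zero for the first option of $s$, and impose $b_{s,c'}=b_{s,c}+x_{s,c}$ when $c'$ immediately follows $c$. These equations and (1) have $O(|\mathcal E|)$ nonzero coefficients. All coefficients are $0$ or $\pm1$. $\square$

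## Appendix B. Appendix to Section 4

### B.1. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We schedule the following jobs, with preemption, on $Q$ machines during $[0,1)$:

- an *applicant job* of length $x_j$ and deadline $z_j$, for each $j\le d$;
- a *closure job* of length $1-y^k$ and deadline $1$, for each $k\le B_c$;
- a *vacancy job* of length $h_r$ and deadline $h_r$, for each $r\le Q$.

By equality of the sums in (3d), the total length is $Q$. For a job $i$ with length $p_i$ and deadline $D_i$, let

$$\lambda_i(\theta)=\min\{D_i,\theta\}-\min\{D_i-p_i,\theta\}\ge0.$$

By (3d), for $\theta\in[0,1]$,

$$\sum_i\lambda_i(\theta)=\Phi_\theta(\mathbf z)-\Phi_\theta(\mathbf z-\mathbf x)+B_c\theta-\Phi_\theta(\mathbf y)+\Phi_\theta(\mathbf h)\le Q\theta. \tag{7}$$

Cut $[0,1)$ into slots at the deadlines, and build a flow network. The source sends at most $p_i$ to job $i$. A job sends at most the slot's length to each slot that ends by its deadline. Each slot sends at most $Q$ times its length to the sink. By the max-flow min-cut theorem, all jobs can be saturated if every set $A$ of jobs satisfies

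$$\sum_{i\in A}p_i\le\int_0^1\min\{Q,n_A(\tau)\}\,d\tau,\qquad\text{where } n_A(\tau)=|\{i\in A:D_i>\tau\}|.$$

Since $n_A$ is nonincreasing, the integral equals $Q\theta+\sum_{i\in A}(D_i-\theta)^+$ for some $\theta\in[0,1]$. Moreover, $p_i-(D_i-\theta)^+\le\lambda_i(\theta)$. The condition therefore follows from (7).

The total length is $Q$, so the resulting flow also saturates every slot. The flows into a slot, divided by its length, form a vector with entries in $[0,1]$ and sum $Q$. Such a vector is a convex combination of 0/1 vectors with $Q$ ones, supported on the same jobs. Subdividing the slot accordingly gives a schedule in which exactly $Q$ distinct jobs run at every time, and no job runs at or after its deadline.

Let $x_j(\theta)$ indicate that applicant job $j$ runs at time $\theta$. Let $t(\theta)$ be the number of closure jobs that do not run at $\theta$. Since $z_j-x_j\le b_j\le1-x_j$, we can choose a set of times of measure $b_j$ on which job $j$ does not run and which contains all such times in $[0,z_j)$. Let $b_j(\theta)$ be its indicator. The average of $(\mathbf b(\theta),\mathbf x(\theta),t(\theta))$ is $(\mathbf b,\mathbf x,\sum_ky^k)$.

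It remains to check that each of these triples is a configuration. The sum $\sum_jx_j(\theta)$ equals $q+t(\theta)$ minus the number of running vacancy jobs. If $b_j(\theta)+x_j(\theta)=0$, then $\theta\ge z_j$. By (3b), no vacancy job and no applicant job $i\ge j$ runs at that time. Hence $\sum_{i<j}x_i(\theta)=q+t(\theta)$. $\square$

*Proof of Theorem 2.* Lemmas 1 and 2 and convexity give the description of the projection. Take a point $(\mathbf x,\mathbf t)$ in it, and any school-wise formulation. For each school, write $(\mathbf b_c,\mathbf x_c,t_c)$ as a convex combination of configurations. The same combination of their extensions lies in $R(d_c,q_c,B)$ and has $\sum_ky_c^k=t_c$. Together, these points are feasible for the other relaxation and have the same cost. $\square$

### B.2. Proof of Proposition 1

Let $B\ge2$ and $\ell=B(B-1)$. There are students $s_1,\dots,s_\ell,s^*$, schools $g_1,\dots,g_\ell,c$ of capacity $0$, and a school $f$ of capacity $\ell$. Student $s_j$ has the list $g_j\succ c\succ f$, and $s^*$ lists only $c$. Schools rank their applicants in the order $s_1,\dots,s_\ell,s^*$. We add schools without applicants to make the penalty $\rho=|\mathcal C|+1$ as large as we wish. Taking $\mathbf t=\mathbf 0$ shows that $\mathrm{OPT}\le\rho+3\ell$.

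For the comb relaxation, set

$$y_c^k=\tfrac1B\ \ (k\le B),\qquad y_{g_j}^1=x_{s_j,g_j}=\tfrac1B,\qquad x_{s_j,f}=1-\tfrac1B,\qquad x_{s^*,c}=1,$$

with all other entries of $\mathbf x$ and $\mathbf y$ equal to zero. The capacities are respected, and the budget used is $1+\ell/B=B$. The left-hand side of (5) is at least $\sum_{j\in I}u_j$. We have $u_j\ge1/B$ at $c$ and at each $g_j$, and $u_j=1$ at $f$. Hence (5) holds. The same bounds give $t+q-(B+q)u_j\le0$, so the L-constraints hold too. This point costs at most $3\ell+1$.

In our relaxation, (3b) and (3c) at school $c$ give $x_{s^*,c}\le x_{s_j,g_j}+x_{s_j,c}$ for every $j$. Adding these inequalities and using the capacities implied by (3),

$$(\ell+1)x_{s^*,c}\le t_c+\sum_jt_{g_j}\le B.$$

Thus our relaxation, and therefore $\mathrm{OPT}$, is at least $\rho\,(1-B/(\ell+1))$. The claim follows by choosing first $B$ and then $\rho$ large enough. $\square$

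### B.3. Proof of Theorem 3

Suppose that $R(d,q,B)$ is described with $N$ inequalities, and let $\ell=d-q$. We call a local pair $(\mathbf b,\mathbf x)$ *accepted* at a school if, together with $\mathbf y=\mathbf 0$, it extends to a point of that school's polyhedron. Every convex combination of configurations with $t=0$ is accepted.

For $\mathbf v\in\mathbb R^\ell$, let $\mathbf u(\mathbf v)=(1,\dots,1,\mathbf v)\in\mathbb R^d$. Let $K$ be the set of pairs $(\mathbf b,\mathbf v)$ such that

$$1\ge v_1\ge\dots\ge v_\ell\ge0,\qquad \mathbf 0\le\mathbf b\le\mathbf u(\mathbf v),\qquad\sum_jb_j=\sum_rv_r,$$

and $(\mathbf b,\mathbf u(\mathbf v)-\mathbf b)$ is accepted by $R(d,q,B)$. The set $K$ is a polytope. It contains the origin, which is the configuration that admits the first $q$ applicants and rejects the rest. Hence $\delta K\subseteq K$ for $\delta\in[0,1]$.

For $p=(\mathbf b,\mathbf v)\in K$ and $\theta\ge0$, define

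$$\Delta_p(\theta)=\Phi_\theta(\mathbf v)-\Phi_\theta(\mathbf b).$$

This function is continuous and piecewise linear. It vanishes at $0$ and from the largest entry of $p$ onward. For $\delta>0$, it satisfies $\Delta_{\delta p}(\theta)=\delta\Delta_p(\theta/\delta)$. We call $p$ *overbooked* if $\mathbf v$ has more positive entries than $\mathbf b$. In that case, $\Delta_p$ has positive slope at $0$.

The next lemma shows when such a point can be completed to a market on which the formulation fails.

**Lemma 3.** *Under the hypothesis of Theorem 3, there are no $p_1,\dots,p_\kappa\in K$, with repetitions allowed, such that $p_1$ is overbooked and $\sum_i\Delta_{p_i}\ge0$.*

*Proof.* Suppose that such points exist. We build a market and a feasible solution with $\mathbf y=\mathbf 0$. Each student applies to exactly one *main school* and has a prescribed interval $[b,u]$ there, with weight $x=u-b$.

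*Main schools.* For each $p_i=(\mathbf b,\mathbf v)$, create a school $c_i$ with capacity $q$ and $d$ new applicants. Applicant $j$ has the interval $[b_j,u_j(\mathbf v)]$. This local point is accepted by the definition of $K$.

Let $\boldsymbol\alpha\in\mathbb R^{\kappa\ell}$ list the entries of all the vectors $\mathbf v$. Let $\boldsymbol\beta\in\mathbb R^{\kappa d}$ list the entries of all the vectors $\mathbf b$, in nonincreasing order. Create one more main school $c_0$, with capacity $\kappa\ell$. Its applicants are new and have, in priority order, first the intervals $[\alpha_i,1]$ and then the intervals $[0,\beta_i]$.

At $c_0$, take $\mathbf z=(\mathbf 1,\boldsymbol\beta)$, $\mathbf h=\mathbf 0$ and $\mathbf y=\mathbf 0$. Then (3a)–(3c) hold and $\mathbf z-\mathbf x=(\boldsymbol\alpha,\mathbf 0)$. Relation (3d) reduces to $\sum_i\alpha_i=\sum_i\beta_i$ and $\Phi_\theta(\boldsymbol\alpha)\ge\Phi_\theta(\boldsymbol\beta)$. The former holds by the definition of $K$, and the latter is $\sum_i\Delta_{p_i}\ge0$. By Lemma 2, this local point is a convex combination of configurations. They all have $t=0$ because their average does, so the point is accepted.

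*Links.* We form ordered pairs $(s,s')$ of students in which the right endpoint of $s$ equals the left endpoint of $s'$. We denote this common value by $\tau$.

- For each entry $v_r$ of $p_i$, let $s$ be applicant $q+r$ of $c_i$, and let $s'$ be the corresponding applicant of $c_0$ with interval $[v_r,1]$.
- For each entry $b_j$ of $p_i$, let $s$ be the corresponding applicant of $c_0$ with interval $[0,b_j]$, and let $s'$ be applicant $j$ of $c_i$.

Each student is the first member of at most one link, and has $u=1$ if there is no such link. Likewise, each student is the second member of at most one link, and has $b=0$ if there is none.

If $\tau=0$, give $s$ weight $1$ on $\emptyset$. If $\tau>0$, create a school of capacity one that ranks $s$ above $s'$. Student $s$ lists it just after their main school, with weight $1-\tau$. Student $s'$ lists it just before their main school, with weight $\tau$. Its local point is

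$$(\mathbf b,\mathbf x)=\big((\tau,0),(1-\tau,\tau)\big)=(1-\tau)\big((0,0),(1,0)\big)+\tau\big((1,0),(0,1)\big).$$

This is a convex combination of two configurations, so it is accepted. The weights of each student now sum to one and induce the prescribed interval at their main school.

*The objective.* Write $p_1=(\mathbf b,\mathbf v)$. School $c_1$ has $q+|\operatorname{supp}\mathbf v|$ applicants with $u_j>0$, and fewer than $|\operatorname{supp}\mathbf v|$ of them have $b_j>0$. Thus at least $q+1$ applicants have $b_j=0<x_j$, and they all rank $c_1$ first. Let $s^*$ be the one with the lowest priority, and let $\eta>0$ be the weight of $s^*$ on $c_1$. Without extra seats, no stable matching assigns $s^*$ to $c_1$, since one of the others would then block.

Insert $W$ schools of capacity zero just after $c_1$ on the list of $s^*$, with no other applicants and with weight zero. Their local point $(b,x)=(\eta,0)$ is a convex combination of the configurations $(0,0)$ and $(1,0)$, so it is accepted. Our solution now costs $F\le(1-\eta)W+4n$, where $n$ is the number of students. Every stable matching without extra seats costs at least $W$. Choose $W$ so large that $F<W$.

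Finally, take $\nu$ disjoint copies of this market, with budget $B$. The formulation has value at most $\nu F$. Any allocation leaves at least $\nu-B$ copies without extra seats, so $\mathrm{OPT}\ge(\nu-B)W$. For large $\nu$, this exceeds $\nu F$, a contradiction. $\square$

*Proof of Theorem 3.* Fix $\mathbf v$ with $1>v_1>\dots>v_\ell>0$, and let $P_{\mathbf v}=\{\mathbf b:(\mathbf b,\mathbf v)\in K\}$. This polytope is a projection of a polyhedron with at most $N+2d$ inequalities, so it has at most $2^{N+2d}$ nonempty faces. We show that, for a suitable $\mathbf v$, it has at least $(q+1)^\ell$ of them. Taking logarithms then proves the theorem.

Let $\Pi$ be the set of injective maps $\pi:\{1,\dots,\ell\}\to\{1,\dots,d\}$ with $\pi(r)\le q+r$ for all $r$. Choosing the values in order shows that $|\Pi|=(q+1)^\ell$. Let $T_r^\pi=\{\pi(1),\dots,\pi(r)\}$. Define $\mathbf b^\pi$ by $b^\pi_{\pi(r)}=v_r$, with zeros elsewhere.

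For $0\le r\le\ell$, the pair $(\mathbf 1_{T_r^\pi},\mathbf 1_{\{1,\dots,r\}})$ lies in $K$. Indeed, it describes the configuration in which the $r$ applicants of $T_r^\pi$ attend better schools, the other $q$ among the first $q+r$ are admitted, and the rest are rejected. Combining these pairs with weights $v_r-v_{r+1}$, where $v_0=1$ and $v_{\ell+1}=0$, shows that $\mathbf b^\pi\in P_{\mathbf v}$. We distinguish two cases.

**Case 1: no $p\in K$ has $\Delta_p\ge0$ and $\Delta_p\not\equiv0$.** Take any $\mathbf v$ as above. We claim that the points $\mathbf b^\pi$ lie in the relative interiors of distinct faces of $P_{\mathbf v}$.

Otherwise, for some $\pi\ne\sigma$ and some $\varepsilon>0$, the point $\mathbf b=\mathbf b^\pi+\varepsilon(\mathbf b^\pi-\mathbf b^\sigma)$ lies in $P_{\mathbf v}$. Then $\mathbf b^\pi$ lies strictly between the distinct points $\mathbf b$ and $\mathbf b^\sigma$. For $\theta\ge0$, the function $\Phi_\theta$ is concave and $\Phi_\theta(\mathbf b^\pi)=\Phi_\theta(\mathbf b^\sigma)=\Phi_\theta(\mathbf v)$. Hence $\Phi_\theta(\mathbf b)\le\Phi_\theta(\mathbf v)$, that is, $\Delta_{(\mathbf b,\mathbf v)}\ge0$.

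By the assumption of this case, $\Delta_{(\mathbf b,\mathbf v)}\equiv0$. The right derivative of $\Phi_\theta$ with respect to $\theta$ counts the entries greater than $\theta$. Thus $\mathbf b$ and $\mathbf v$ have the same positive entries, with multiplicity. It follows that $\mathbf b$, $\mathbf b^\pi$ and $\mathbf b^\sigma$ have the same Euclidean norm, which contradicts the strict convexity of the squared norm.

**Case 2: some $p\in K$ has $\Delta_p\ge0$ and $\Delta_p\not\equiv0$.** Then $\Delta_p>0$ on some interval $(\xi,\xi')$ with $0<\xi<\xi'\le1$.

We first show that $K$ has no overbooked point. Suppose that $p'$ is one. After scaling, its entries are at most $\xi$. Then $\Delta_{p'}$ is nonnegative outside an interval $[\gamma,\xi]$ with $\gamma>0$. For $\delta\in(0,1]$, the function $\Delta_{\delta p}$ is nonnegative everywhere and positive on $(\delta\xi,\delta\xi')$. These open intervals cover $[\gamma,\xi]$, so finitely many of them do. Adding sufficiently many copies of the corresponding functions to $\Delta_{p'}$ gives a nonnegative function. This contradicts Lemma 3.

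For a set $T$ of applicants, write $b(\overline T)=\sum_{j\notin T}b_j$. Since no point of $K$ is overbooked, $|T|<r\le\ell$ and $b(\overline T)=0$ imply $v_r=0$. The polytope $K$ has finitely many vertices, so there is a constant $\Lambda\ge1$ such that

$$v_r\le\Lambda\,b(\overline T)\qquad\text{whenever }|T|<r\le\ell. \tag{8}$$

This holds at every vertex, and hence throughout $K$.

Choose $0<\varepsilon<1/(4\ell\Lambda)$ and set $v_r=\varepsilon^r$. For $\pi\in\Pi$, let $F_\pi$ be the nonempty face of $P_{\mathbf v}$ that minimizes the linear function

$$\sum_{r=1}^\ell\varepsilon^{-r-1}\,b\big(\overline{T_r^\pi}\big).$$

At $\mathbf b^\pi$, each term is at most $2$, because $\sum_{i>r}\varepsilon^i\le2\varepsilon^{r+1}$. All terms are nonnegative on $P_{\mathbf v}$. Therefore, every $\mathbf b\in F_\pi$ satisfies $b(\overline{T_r^\pi})\le2\ell\varepsilon^{r+1}$ for all $r$.

Suppose that $\pi\ne\sigma$ and $\mathbf b\in F_\pi\cap F_\sigma$. Let $r$ be the first index at which $\pi$ and $\sigma$ differ. Then $T=T_r^\pi\cap T_r^\sigma$ has $r-1$ elements, and (8) gives

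$$\varepsilon^r\le\Lambda\,b(\overline T)\le\Lambda\Big(b\big(\overline{T_r^\pi}\big)+b\big(\overline{T_r^\sigma}\big)\Big)\le4\ell\Lambda\,\varepsilon^{r+1}<\varepsilon^r,$$

a contradiction. Hence the faces $F_\pi$ are pairwise disjoint.

In both cases $2^{N+2d}\ge(q+1)^{d-q}$, which completes the proof. $\square$
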